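\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\t}{\top}

\begin{document}

\title[The number of arms in continuous-time linear bandits]{A note on the number of arms in continuous-time linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ying proved the regret bound $\sqrt{2Td\ln k}$ for the continuous-time adversarial linear bandit with $k$ arms in the $\ell_1$ ball of $\R^d$ and rewards in the unit cube. In discrete time, this order cannot be improved in general. We show that in continuous time the dependence on $k$ disappears, even if the learner changes arms only $T$ times. For $d^8\le T\le \exp(cd^{1/3})$, regret $O(\sqrt{Td\ln\ln d})$ is attainable on every arm set, and there is an arm set on which every such learner has regret $\Omega(\sqrt{Td})$. A new algorithm is necessary: for Ying's algorithm, the original bound is exact up to an additive $2d+2\ln k$.
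\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An adversarial linear bandit consists of $k$ arms in $\R^d$ and a reward vector that changes over time. The learner holds one arm at a time and sees only the reward of that arm. Ying \cite[Section 5]{ying} posed this problem in continuous time, for arms with $\|a\|_1\le 1$ and rewards in $[0,1]^d$, and proved that a diffusion version of exponential weights has regret at most $\sqrt{2Td\ln k}$. This matches the discrete-time rate and is presented there as optimal. We ask how far it can be improved.

The question needs a unit of time. A learner who may switch arms arbitrarily often can run a discrete-time algorithm on finer and finer grids, and its regret tends to zero. The diffusion in \cite{ying} has the noise of one fresh draw of an arm per unit time. We therefore allow $T$ switches on $[0,T]$, as in discrete time, but let the learner decide when they happen. This freedom is enough to remove $k$ from the bound. We prove the following, where $c>0$ is an absolute constant.
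\begin{itemize}
\item With at most four switches in each unit interval, regret $O(\sqrt{Td\ln^3 d})$ is attainable on every arm set for $T\ge d^8$ (Theorem \ref{thm:rate}).
\item With $T$ switches in total, this improves to $O(\sqrt{Td\ln\ln d})$ (Theorem \ref{thm:budget}).
\item On some arm set, every learner with $T$ switches has regret $\Omega(\sqrt{Td})$ for $d\le T\le\exp(cd^{1/3})$ (Theorem \ref{thm:lower}).
\item The algorithm of \cite{ying} can have regret at least $\sqrt{2Td\ln k}-2d-2\ln k$ (Theorem \ref{thm:exp}).
\end{itemize}
Thus $\ln k$ can be replaced by $O(\ln\ln d)$ but not by $o(1)$. We do not close the remaining gap. When $k$ is exponential in $d$, the regret improves by a factor of almost $\sqrt d$. The main tool is a regularizer built from the mutual information between an arm and coordinates sampled from it.

{\bf Related work.} In discrete time, regret $O(\sqrt{Td\ln k})$ is attained in \cite{bck}. For arms in $\{0,1\}^d$ with $m$ ones, the rate $m\sqrt{Td}$ was conjectured in \cite{abl}. It was refuted by a lower bound of order $m^{3/2}\sqrt{Td}$, proved up to a logarithm in \cite{chk} and without it in \cite{ito}. Dividing the arms by $m$ and taking $m$ proportional to $d$ gives regret $\Omega(d\sqrt T)$ for long horizons in the present normalization. Our results therefore separate continuous from discrete time by a power of $d$.

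For the ordinary bandit with limited switching, lower bounds were proved in \cite{ddkp,at}. They lose a power of the logarithm of the number of rounds, so they vanish as the time step shrinks. Gan \cite{gan} showed that, with switching costs, a logarithmic saving is really possible by giving more weight to the observations near a switch. Our learners also take their information from such observations. Our lower bound uses the multi-scale walk of \cite{ddkp} and, as in \cite{chk}, noise common to all arms, but it loses no logarithm.

The closest upper bounds concern label-efficient prediction \cite{cls} and two-point feedback \cite{adx,shamir}. The two-point algorithms compare arbitrarily close points of a convex domain, which a finite arm set does not provide. Our regularizer draws on Maurey's sampling argument \cite{pisier}, on chaining in online learning \cite{cl}, and on chained mutual information \cite{aav}, which was applied to Bayesian linear bandits in \cite{gros}.

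{\bf Contents.} Section \ref{sec:tools} reduces the problem to the choice of a regularizer and an estimator. Sections \ref{sec:rate} and \ref{sec:budget} prove the upper bounds. Section \ref{sec:lower} gives the lower bound for all learners, and Section \ref{sec:exp} the one for exponential weights.

\section{Queries and Legendre transform}\label{sec:tools}

Throughout, $d\ge3$, $T$ is an integer, $\Delta^d$ is the probability simplex in $\R^d$, and $c,C$ are positive absolute constants that may change from line to line.

{\bf Continuous-time problem.} The arm set $\A$ is a finite subset of $\{a\in\R^d:\|a\|_1\le1\}$. The adversary fixes a measurable $r:[0,T]\to[0,1]^d$ in advance.
\begin{itemize}
\item At time $t$, the learner holds an arm $a(t)\in\A$ and observes $a(t)^\t r(t)$.
\item Using its observations so far and its own randomness, it decides when to switch and which arm to take next.
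\end{itemize}
The regret is
\[
R=\max_{a\in\A}\E\int_0^T(a-a(t))^\t r(t)\,\dd t .
\]
All limits on the number of switches are required to hold surely.

{\bf Normalization.} We make two simplifications for the upper bounds, which remain in force until the end of Section \ref{sec:budget}. First, the maps $a\mapsto(a^+,a^-,1-\|a\|_1)$ and $r\mapsto(r,-r,0)$ preserve rewards and replace $d$ by $2d+1$. We may thus assume
\[
\A\subset\Delta^d,\qquad r(t)\in[-1,1]^d,
\]
and the hypothesis $T\ge d^8$ gives $d\le3T^{1/8}$ for the new $d$. Second, we replace $\A$ by a maximal $1/T$-separated subset in the $\ell_1$ norm. This costs at most $1$ in regret and leaves $k\le(3T)^d$ arms. Fix a power of two $K=2^J$ with
\[
\ln k\le d\ln(3T)\le K\le 2d\ln(3T).
\]
Let $A$ be the $k\times d$ matrix whose rows are the arms, and let $\F=A\R^d\subset\R^k$.

{\bf Queries.} A quick succession of switches evaluates several arms on almost the same reward vector. No regularity of $r$ is needed if the speed is chosen at random.

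\begin{lemma}\label{lem:query}
Let $\bar r$ be the average of $r$ over a time interval, and let $\delta>0$. Given a list of $m\le d+2$ arms $b_1,\dots,b_m$, the learner can use $m+1$ switches and an expected fraction at most $\delta$ of the interval to obtain answers $y_1,\dots,y_m\in[-1,1]$ and return to its arm. The answers satisfy
\[
\E y_i=b_i^\t\bar r,\qquad \E\sum_i(y_i-b_i^\t\rho)^2\le\delta,
\]
where $\rho\in[-1,1]^d$ is a random vector whose law does not depend on the list.
\end{lemma}
\begin{proof}
At level $\ell$, divide the interval into $(d+2)^\ell$ equal cells, and let $r_\ell$ be the function obtained by averaging $r$ over each cell. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$ and then a uniform cell of level $\ell$. Let $\rho$ be the average of $r$ over this cell. Assign the listed arms to distinct children of the cell uniformly at random. The learner visits them in order, holds $b_i$ throughout its child, and records the average reward $y_i$ there.

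Each assigned child is a uniform cell of level $\ell+1$, so $\E y_i=b_i^\t\bar r$. The differences $b_i^\t(r_{\ell+1}-r_\ell)$ are orthogonal for the uniform probability measure on the interval. Hence
\[
\E(y_i-b_i^\t\rho)^2=\frac1L\sum_{\ell<L}\|b_i^\t(r_{\ell+1}-r_\ell)\|_{L^2}^2\le\frac1L .
\]
The expected relative length of the chosen cell is at most $2/L$. Take $L\ge(d+2)/\delta$.
\end{proof}

{\bf Legendre transform.} Let $F$ be a continuous convex function on $\Delta^k$, differentiable in the interior, with Bregman divergence $D_F$. For interior $q$ and $f\in\R^k$, put
\[
\Psi^F_q(f)=\max_{q'\in\Delta^k}\left((q'-q)^\t f-D_F(q',q)\right).
\]
Directly from the definition,
\begin{equation}\label{eq:split}
\Psi_q^{F+F'}(f+f')\le\Psi_q^F(f)+\Psi_q^{F'}(f'),\qquad \Psi_q^{F/\kappa}(f)=\kappa^{-1}\Psi_q^F(\kappa f).
\end{equation}
Let $G(y)=\max_{q\in\Delta^k}(y^\t q-F(q))$. In both of our algorithms, $F$ is a positive multiple of $\sum_aq_a\ln q_a$ plus a continuous convex function. The maximizer $q=\nabla G(y)$ is then unique and interior, and its first-order condition gives
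\begin{equation}\label{eq:G}
G(y+f)=G(y)+q^\t f+\Psi^F_q(f).
\end{equation}

By an \emph{estimator} we mean a random list of at most $d+2$ arms, together with a linear map from the answers to a vector $\hat f\in\F$. Our algorithms divide $[0,T]$ into $n$ equal blocks. In block $j$, the learner holds an arm drawn from
\[
q_j=\nabla G\Big(\beta\sum_{l<j}\hat f_l\Big),
\]
and leaves it only to obtain $\hat f_j$ through Lemma \ref{lem:query}. A block with a list of length $m$ takes at most $m+2$ switches.

\begin{lemma}\label{lem:ftrl}
Let $\max F-\min F\le\Gamma$. Suppose that for each interior $q$ there are a norm on $\F$ and an estimator such that
\begin{itemize}
\item[(a)] $\Psi^F_q(f)\le\|f\|^2$ whenever $\|f\|\le\gamma$;
\item[(b)] if the answers are $y_i=b_i^\t\rho$ for a fixed $\rho\in[-1,1]^d$, then $\E\hat f=A\rho$ and $\E\|\hat f\|^2\le v$;
\item[(c)] $\|\hat f\|\le M\max_i|y_i|$ for arbitrary answers.
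\end{itemize}
Then, for suitable $\beta$ and $\delta$,
\[
R\le C\,\frac Tn\left(\sqrt{\Gamma vn}+\frac{\Gamma M}{\gamma}\right).
\]
\end{lemma}
\begin{proof}
Take $\beta=\min\{\sqrt{\Gamma/(vn)},\gamma/M\}$, and let $\bar r_j$ be the average of $r$ over block $j$. Conditionally on the past, Lemma \ref{lem:query} and linearity give $\E\hat f_j=A\bar r_j$. Splitting the answers into $b_i^\t\rho$ and an error gives $\E\|\hat f_j\|^2\le2v+2M^2\delta$, in the norm attached to $q_j$.

By (c), $\|\beta\hat f_j\|\le\gamma$, so (a) applies. Sum \eqref{eq:G} over the blocks and use $G(y)\ge y_a-\max F$ and $G(0)=-\min F$. For every arm $a$,
\[
\sum_j\big(\hat f_{j,a}-q_j^\t\hat f_j\big)\le\frac\Gamma\beta+\beta\sum_j\|\hat f_j\|^2 .
\]
Take expectations and multiply by the block length $T/n$. The time spent on queries adds at most $2\delta T$, and the claim follows for small enough $\delta$.
\end{proof}

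\section{Bounded switching rate}\label{sec:rate}

In this section, the learner may switch four times in each interval $[j,j+1)$. It can therefore compare two arms per unit time. The comparison of two independent arms can have variance of order one, and then the factor $\ln k$ remains. We look instead for pairs of arms whose rewards are close, without knowing the reward vector.

{\bf Regularizer.} Draw an arm $a$ from $q$. Regard $a\in\Delta^d$ as a distribution, and draw independent coordinates $i_1,i_2,\dots$ from it. Set $m_0=0$. For $j\ge1$, set $m_j=2^j$ if $2^j\le d$ and $m_j=4^j$ otherwise. Define
\[
Z_j=(i_1,\dots,i_{m_j})\quad(0\le j<J),\qquad Z_J=(Z_{J-1},a).
\]
Let $I_j(q)$ be the mutual information between $a$ and $Z_j$. The regularizer is
\[
F_1(q)=-\sum_{j=1}^J2^{-j}I_j(q).
\]
The law $\mu_q^j$ of $Z_j$ is linear in $q$, and $I_j(q)$ is its entropy minus a linear function of $q$. Hence $F_1$ is convex and
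\begin{equation}\label{eq:bregman}
D_{F_1}(q',q)=\sum_{j=1}^J2^{-j}\KL(\mu^j_{q'}\,\|\,\mu^j_q).
\end{equation}
The last term of $F_1$ is $2^{-J}\sum_aq_a\ln q_a$.

By the Kiefer--Wolfowitz theorem \cite{kw}, there is a distribution $\pi$ on $\A$ such that $\|f\|_\infty^2\le d\sum_a\pi_af_a^2$ for all $f\in\F$. For interior $q$, define a positive definite quadratic form on $\F$ by
\[
V(f)=\sum_{j=0}^{J-1}2^{j+1}\,\E_q\Var_q(f_a\mid Z_j)+\sum_a\pi_af_a^2 .
\]
If $a$ and $b$ are independent draws from the posterior given $Z_j$, then $2\,\E\Var(f_a\mid Z_j)=\E(f_a-f_b)^2$. Therefore
\begin{equation}\label{eq:tests}
V(f)=\sum_ew_e\,e(f)^2,\qquad w_e>0,\qquad\sum_ew_e=K,
\end{equation}
where each $e$ is a \emph{test}, meaning a functional $f\mapsto f_a-f_b$ or $f\mapsto f_a$.

\begin{lemma}\label{lem:reg}
The following hold for every interior $q$.
\begin{itemize}
\item[(i)] $\max F_1-\min F_1\le C\ln^2d$.
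\item[(ii)] $V(A\rho)\le C\ln d$ for all $\rho\in[-1,1]^d$.
\item[(iii)] $\Psi_q^{F_1}(f)\le V(f)$ for all $f\in\F$ with $\sqrt{V(f)}\le\gamma_1\equiv1/(2K\sqrt d)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $j<J$, we have $I_j\le m_j\ln d$. Since the counts of the $d$ coordinates are a sufficient statistic, we also have $I_j\le d\ln(m_j+1)$. Finally, $I_J\le\ln k\le2^J$. Thus
\[
0\le-F_1\le\log_2d\cdot\ln d+\sum_{j:\,2^j>d}2^{-j}d\ln(4^j+1)+1\le C\ln^2d .
\]

(ii) Given $a$, the average of $\rho_{i_1},\dots,\rho_{i_{m_j}}$ has mean $a^\t\rho$ and variance at most $1/m_j$. It is a function of $Z_j$, so $\E\Var(a^\t\rho\mid Z_j)\le1/m_j$ for $1\le j<J$. Hence $V(A\rho)\le3+\sum_{j\ge1}2^{j+1}/m_j\le C\ln d$.

(iii) The hypothesis implies $\|f\|_\infty\le\sqrt{dV(f)}\le1/(2K)$. Put
\[
X_j=\E_q[f_a\mid Z_j]-\E_q[f_a\mid Z_{j-1}].
\]
This is a function of $Z_j$ with $\E_qX_j=0$ and $|2^jX_j|\le1$. The $X_j$ add up to $f_a-q^\t f$, so $(q'-q)^\t f=\sum_j\E_{q'}X_j$. By the variational formula for relative entropy and the inequality $e^x\le1+x+x^2$ for $x\le1$,
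\[
\E_{q'}X_j-2^{-j}\KL(\mu^j_{q'}\,\|\,\mu_q^j)\le2^{-j}\ln\E_qe^{2^jX_j}\le2^j\E_qX_j^2\le2^j\,\E_q\Var_q(f_a\mid Z_{j-1}).
\]
Sum over $j$ and use \eqref{eq:bregman}.
\end{proof}

{\bf Estimator.} Because of \eqref{eq:tests}, a single random test gives a good estimate. For use in the next section, we state this for a projection of any rank.

\begin{lemma}\label{lem:est}
Let $\|\cdot\|$ be a Euclidean norm on $\F$ with $\|f\|^2\le\kappa V(f)$, and let $P$ be an orthogonal projection of rank $s$ for this norm. There is an estimator $\hat g$, with values in the range of $P$ and a list of at most two arms, such that $\|\hat g\|\le2\sqrt{\kappa sK}\max_i|y_i|$. If $y_i=b_i^\t\rho$, then
\[
\E\hat g=PA\rho,\qquad\E\|\hat g\|^2\le2\kappa s\,V(A\rho).
\]
\end{lemma}
\begin{proof}
For $s=0$, take $\hat g=0$. Otherwise, write $V(\cdot,\cdot)$ for the bilinear form of $V$, and define $h_e\in\F$ by $V(h_e,f)=e(f)$ for all $f\in\F$. By \eqref{eq:tests}, every $f\in\F$ equals $\sum_ew_ee(f)h_e$.

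Let $\|u\|=1$, and define $u'$ by $V(u',\cdot)=\langle u,\cdot\rangle$. Then $V(u')=\langle u,u'\rangle\le\sqrt{\kappa V(u')}$, and so
\[
\sum_ew_e\langle u,h_e\rangle^2=\sum_ew_ee(u')^2=V(u')\le\kappa .
\]
Summing over an orthonormal basis of the range of $P$ gives $0<W\equiv\sum_ew_e\|Ph_e\|^2\le\kappa s$.

Choose the test $e$ with probability $p_e$, evaluate it on the answers to get a number $y_e$, and output $\hat g$, where
\[
p_e=\frac{w_e}2\left(\frac{\|Ph_e\|^2}W+\frac1K\right),\qquad\hat g=\frac{w_e}{p_e}\,y_e\,Ph_e .
\]
When $y_e=e(A\rho)$, the mean is $PA\rho$. The second moment is at most $2W\,V(A\rho)$ because $w_e\|Ph_e\|^2/p_e\le2W$. The bound on $\|\hat g\|$ follows from $|y_e|\le2\max_i|y_i|$ and $p_e\ge w_e\|Ph_e\|/\sqrt{WK}$.
\end{proof}

{\bf Continuous-time regret bound.} We run the algorithm of Section \ref{sec:tools} with $F=F_1$ and $n=T$.

\begin{theorem}\label{thm:rate}
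Let $T\ge d^8$. For every arm set, there is a learner that switches at most four times in each interval $[j,j+1)$ and has regret at most $C\sqrt{Td\ln^3d}$.
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:est} with $\|f\|^2=V(f)$, $\kappa=1$, and $P$ the identity, so that $s\le d$. By Lemma \ref{lem:reg}, the hypotheses of Lemma \ref{lem:ftrl} hold with $\Gamma=C\ln^2d$, $v=Cd\ln d$, $\gamma=\gamma_1$, and $M=2\sqrt{dK}$. Hence
\[
R\le C\sqrt{Td\ln^3d}+CdK^{3/2}\ln^2d .
\]
The last term is at most $Cd^{5/2}\ln^4T\le C\sqrt{Td}$, since $d\le3T^{1/8}$.
\end{proof}

\begin{remark}
The same proof gives this bound in discrete time if, in each round, the learner may look at the rewards of two arms of its choice without playing them.
\end{remark}

\section{Total switching budget}\label{sec:budget}

Now the learner has $T$ switches and may spend them in bursts. In one block out of $d$, it can query a basis of arms and so learn the rewards of all arms. Used alone with the entropy of the mean arm as regularizer, this is label-efficient prediction \cite{cls}, and the range $\ln d$ of the entropy enters the bound.

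To avoid this, we keep the entropy only on coordinates with little mass. The other coordinates are few, and Lemma \ref{lem:est} charges only for their number. That saving absorbs the factor $\ln^3d$ of Theorem \ref{thm:rate}.

{\bf Regularizer.} Set $\kappa=\ln^2d$ and $\Lambda=\ln^3d$. Define a convex $C^1$ function $\psi$ on $[0,\infty)$ by
\[
\psi(0)=\psi'(0)=0,\qquad\psi''(u)=\begin{cases}(u+1/d)^{-1},&u<3\Lambda/d,\\0,&u>3\Lambda/d.\end{cases}
\]
With $x=A^\t q\in\Delta^d$ denoting the mean arm, let
\[
F_0(q)=\sum_{i=1}^d\psi(x_i),\qquad F=F_0+\kappa^{-1}F_1 .
\]
Since $0\le\psi'\le\ln(1+3\Lambda)$ and $\sum_ix_i=1$, Lemma \ref{lem:reg}(i) gives
\begin{equation}\label{eq:range}
\max F-\min F\le\ln(1+3\Lambda)+C\le C\ln\ln d .
\end{equation}

{\bf Estimator.} Given $q$, let $S=\{i:x_i>\Lambda/d\}$, so that $|S|\le d/\Lambda$. Put $\omega_i=x_i+1/d$ and define a Euclidean norm on $\F$ by
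\begin{equation}\label{eq:norm}
\|f\|^2=\min\Big\{\sum_i\omega_iz_i^2+\kappa V(g):\ f=Az+g,\ z_i=0\text{ for }i\in S\Big\}.
\end{equation}
Taking $z=0$ shows that $\|f\|^2\le\kappa V(f)$. Let $P$ be the orthogonal projection, for this norm, onto the span of the columns of $A$ indexed by $S$.

Choose from $\A$ a basis of its span with maximal volume. By Cramer's rule, every arm is a combination of the basis arms with coefficients in $[-1,1]$, as in \cite{ak}. Any answers $y_i$ on the basis are therefore the values of a unique $\tilde f\in\F$, and $\|\tilde f\|_\infty\le d\max_i|y_i|$.

The list always contains the test of Lemma \ref{lem:est}, which yields $\hat g$. Independently, with probability $1/d$, it also contains the basis. We set
\[
\hat f=\begin{cases}\hat g+d\,(\tilde f-P\tilde f),&\text{if the basis is queried},\\\hat g,&\text{otherwise}.\end{cases}
\]

{\bf Continuous-time regret bound.} We run the algorithm of Section \ref{sec:tools} with $n=\lfloor T/6\rfloor$ blocks. If the basis is requested more than $2n/d$ times, the learner stops switching.

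\begin{theorem}\label{thm:budget}
Let $T\ge d^8$. For every arm set, there is a learner that switches at most $T$ times and has regret at most $C\sqrt{Td\ln\ln d}$.
\end{theorem}
\begin{proof}
The number of switches is at most $4n+d\cdot2n/d\le T$. By Chernoff's bound, the stopping rule adds at most $2Te^{-n/(3d)}\le C$ to the regret, so we may ignore it. We check the hypotheses of Lemma \ref{lem:ftrl}.

(a) Take $\gamma=\gamma_1/\sqrt\kappa$. Suppose that $\|f\|\le\gamma$, and let $(z,g)$ attain the minimum in \eqref{eq:norm}. Then $\sqrt{V(\kappa g)}\le\gamma_1$, so \eqref{eq:split} and Lemma \ref{lem:reg}(iii) give $\Psi_q^{F_1/\kappa}(g)\le\kappa V(g)$.

We also have $|z_i|\le\gamma\sqrt d\le1/2$. For $i\notin S$, consider the concave function
\[
u\mapsto(u-x_i)z_i-D_\psi(u,x_i),\qquad u\ge0 .
\]
Since $x_i+\omega_i\le3\Lambda/d$, we have $\psi''\ge1/(2\omega_i)$ on $[0,x_i+\omega_i)$. The derivative of the function at $x_i+\omega_i$ is thus at most $z_i-1/2\le0$, and its maximum is attained in $[0,x_i+\omega_i]$. On this interval it is bounded by
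\[
(u-x_i)z_i-\frac{(u-x_i)^2}{4\omega_i}\le\omega_iz_i^2 .
\]
The coordinates in $S$ contribute nothing positive, as $z_i=0$ there. Hence $\Psi_q^{F_0}(Az)\le\sum_i\omega_iz_i^2$, and \eqref{eq:split} gives $\Psi^F_q(f)\le\|f\|^2$.

(b) With exact answers, $\tilde f=A\rho$ and $\E\hat f=PA\rho+(A\rho-PA\rho)=A\rho$. Let $\rho'$ be $\rho$ with its coordinates in $S$ set to zero. Then $A\rho-A\rho'$ lies in the range of $P$, so
\[
\|A\rho-PA\rho\|^2\le\|A\rho'\|^2\le\sum_i\omega_i=2 .
\]
The two parts of $\hat f$ are orthogonal. By Lemmas \ref{lem:est} and \ref{lem:reg}(ii),
\[
\E\|\hat f\|^2\le2\kappa\,\frac d\Lambda\cdot C\ln d+\frac1d\cdot d^2\cdot2\le Cd .
\]

(c) By \eqref{eq:tests}, $\|\tilde f\|^2\le\kappa V(\tilde f)\le4\kappa K\|\tilde f\|_\infty^2$. Together with Lemma \ref{lem:est}, this allows $M=4d^2\sqrt{\kappa K}$.

Now $M/\gamma=8\kappa d^{5/2}K^{3/2}$. Lemma \ref{lem:ftrl} and \eqref{eq:range} give
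\[
R\le C\sqrt{Td\ln\ln d}+Cd^4\ln^4T .
\]
The last term is at most $C\sqrt{Td}$, because $d^{7/2}\le CT^{7/16}$.
\end{proof}

\begin{remark}
For arms in $\{0,1\}^d$ with at most $m$ ones, the bound becomes $Cm\sqrt{Td\ln\ln d}$. The rate conjectured in \cite{abl} and refuted in \cite{chk} is thus achieved in continuous time, up to the factor $\sqrt{\ln\ln d}$.
\end{remark}

\section{Lower bound for all learners}\label{sec:lower}

We return to the original normalization. A learner gathers information in two ways: by holding an arm, which uses no switches, and by comparing arms at almost the same instant. We limit the first with a multi-scale random walk shared by all arms, and the second with a Gaussian reward vector that is refreshed very quickly.

{\bf Arm set.} Independent Gaussian coordinates fit in the cube only after a logarithmic loss, so we use a Euclidean section of the $\ell_1$ ball. By \cite{flm}, there is an absolute $c_0\in(0,1]$ such that, whenever $1\le m\le c_0d'$, some matrix $U\in\R^{d'\times m}$ satisfies
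\[
\tfrac12\|u\|_2\le\|Uu\|_1\le\|u\|_2\qquad\text{for all }u\in\R^m .
\]
Take $d'=\lfloor(d-1)/2\rfloor$ and $m=\lfloor c_0d'\rfloor$. The arms are
\[
a_u=\left(\tfrac12,\ \tfrac14Uu,\ -\tfrac14Uu\right),\qquad u\in\{\pm m^{-1/2}\}^m,
\]
padded with a zero if $d$ is even. They satisfy $\|a_u\|_1\le1$.

Suppose that $|w|\le1$ and that $\phi\in\R^m$ has $\|\phi\|_2\le1/2$. By the Hahn--Banach theorem, $\phi=U^\t\rho$ for some $\rho\in[-1,1]^{d'}$. The vector $r=\frac12(1+w,\mathbf 1+\rho,\mathbf 1-\rho)$ lies in the unit cube, and
\begin{equation}\label{eq:reward}
a_u^\t r=\tfrac14\left(1+w+u^\t\phi\right).
\end{equation}
It therefore suffices to specify $w$ and $\phi$ as functions of time.

{\bf Adversary.} Divide $[0,T]$ into cells $j=1,\dots,T^2$ of length $1/T$, and let $L=\lfloor\log_2T^2\rfloor+1$. Write $j^-$ for $j$ with the lowest $1$ in its binary expansion set to $0$. By \cite[Lemma 2]{ddkp}, every $j$ reaches $0$ in at most $L$ such steps, and for every $l$ there are at most $L$ indices $j$ with $j^-<l\le j$. Set
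\[
\sigma=\frac1{3L},\qquad\tau^2=\frac1{64m},\qquad\eps=\frac1{32}\sqrt{\frac mT}.
\]
Draw independently a uniform $u^*\in\{\pm m^{-1/2}\}^m$, scalars $\zeta_j\sim N(0,\sigma^2)$, and vectors $(\xi_j^0,\xi_j)\sim N(0,\tau^2I_{m+1})$. Let $\theta=\eps u^*$, $W_0=0$, and $W_j=W_{j^-}+\zeta_j$. On cell $j$, the rewards are given by \eqref{eq:reward} with
\[
w_j=W_j+\xi_j^0,\qquad\phi_j=\theta+\xi_j .
\]

{\bf Continuous-time regret bound.} For the horizons below, the walk reveals no more than the comparisons do, so its logarithms do not enter the result.

\begin{theorem}\label{thm:lower}
There is an absolute $c>0$ with the following property. If $d\le T\le\exp(cd^{1/3})$, then on this arm set every learner with at most $T$ switches has regret at least $c\sqrt{Td}$ against some piecewise constant $r$.
\end{theorem}
\begin{proof}
For small $c$, the hypothesis forces $d$ to be large, with $m\ge c_0d/4$ and $m\ge L^3\ge4L$. We first run the learner on the rewards \eqref{eq:reward} without requiring them to be admissible. If it sees rewards for which it is not defined, it stops switching.

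Let $u_j$ index the arm held just before cell $j$ begins, with $u_1$ the initial arm and $u_0=0$. At the start of cell $j$, we tell the learner
\[
Y_j=W_j+u_j^\t\theta=Y_{j^-}+(u_j-u_{j^-})^\t\theta+\zeta_j,\qquad Y_0=0 .
\]
The reward of arm $u$ on this cell is $\frac14(1+Y_j+(1,u)^\t g_j)$, where
\[
g_j=(\xi_j^0-u_j^\t\theta,\ \xi_j+\theta).
\]
We also tell the learner $(1,u_j)^\t g_j$. Each switch during the cell then reveals one more linear functional of $g_j$.

Orthonormalize these functionals in the order they are requested, skipping redundant ones. Given $\theta$ and the past, the value of a new unit functional $(\nu_0,\nu)$ is Gaussian with mean $(\nu-\nu_0u_j)^\t\theta$ and variance $\tau^2$. For the first functional, $\nu-\nu_0u_j=0$. For the others, $\|\nu-\nu_0u_j\|_2^2\le2$, and there are at most $T$ of them in the whole game.

Similarly, $u_j\ne u_{j^-}$ only if $j^-=0$ or a switch occurs in one of the cells $j^-,\dots,j-1$. This happens for at most $L(T+1)$ indices, and always $\|u_j-u_{j^-}\|_2^2\le4$.

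Let $\PP_\theta$ be the joint law of these observations and the learner's randomness, and let $\theta^i$ be $\theta$ with coordinate $i$ negated. Consider an observation with variance $s^2$ whose conditional mean depends on $\theta$ through a term $z^\t\theta$. In the chain rule for $\sum_i\KL(\PP_\theta\|\PP_{\theta^i})$, it contributes $2\eps^2\|z\|_2^2/(ms^2)$. Hence, for every $\theta$,
\[
\sum_{i=1}^m\KL(\PP_\theta\,\|\,\PP_{\theta^i})\le\frac{2\eps^2}m\left(\frac{2T}{\tau^2}+\frac{4L(T+1)}{\sigma^2}\right)\le400\,\eps^2T\le\frac m2 .
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $\PP_\theta$ and $\PP_{\theta^i}$ is at most $1/2$ on average over $i$. Pairing $\theta$ with $\theta^i$ shows that $u_j$ and $u^*$ differ in at least $m/4$ coordinates in expectation. Thus $\E(u^*-u_j)^\t\theta\ge\eps/2$. Since $\xi_j$ is independent of $(u^*,u_j)$, the variable
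\[
\tilde R=\frac1T\sum_{j=1}^{T^2}(u^*-u_j)^\t\phi_j
\]
satisfies $\E\tilde R\ge\eps T/2=\sqrt{mT}/64$. Also $\E\tilde R^2\le4T^2(\eps^2+1/64)\le T^2$.

It remains to pass to admissible rewards. Let $\mathcal G$ be the event that $|w_j|\le1$ and $\|\phi_j\|_2\le1/2$ for all $j$. We have $\Var w_j\le L\sigma^2+\tau^2\le1/(4L)$ and $\eps\le1/4$. Gaussian concentration gives
\[
\PP(|w_j|>1)\le2e^{-2L},\qquad\PP(\|\xi_j\|_2>1/4)\le e^{-m/2}\le e^{-2L}.
\]
As $e^L\ge T^2$, it follows that $\PP(\mathcal G^c)\le3/T^2$. By Cauchy--Schwarz, $\E[\tilde R\,1_{\mathcal G}]\ge\sqrt{mT}/64-\sqrt3$.

At most $T$ cells contain a switch. On $\mathcal G$, therefore, four times the realized regret against $a_{u^*}$ is at least $\tilde R-1$. The event $\mathcal G$ depends only on the adversary's draws, so some admissible realization forces $R\ge\frac14(\sqrt{mT}/64-3)\ge c\sqrt{Td}$.
\end{proof}

\begin{remark}
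Rescaling time covers other budgets. With $N$ switches and $d^8\le N\le\exp(cd^{1/3})$, the minimax regret on the worst arm set lies between $cT\sqrt{d/N}$ and $CT\sqrt{(d/N)\ln\ln d}$.
\end{remark}

\section{Lower bound for exponential weights}\label{sec:exp}

{\bf Continuous-time algorithm.} The algorithm of \cite{ying} plays arm $a$ with probability $p_a\propto\exp(\beta a^\t s(t))$, where $\beta=\sqrt{2\ln k/(dT)}$ and $s(0)=0$. With $Q=\sum_ap_aaa^\t$ and a Brownian motion $B$, the state solves
\[
\dd s=r\,\dd t+\Sigma^{1/2}\dd B,\qquad\Sigma=\sum_ap_a(a^\t r)^2Q^{-1}aa^\t Q^{-1}-rr^\t .
\]

{\bf Continuous-time regret bound.} The bound $\sqrt{2Td\ln k}$ is at most $T$ exactly when $T\ge2d\ln k$. Throughout this range, it is attained up to an additive term independent of $T$.

\begin{theorem}\label{thm:exp}
Let $k>d$ and $T\ge2d\ln k$. There are $k$ arms and a constant reward vector for which this algorithm has regret at least $\sqrt{2Td\ln k}-2d-2\ln k$.
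\end{theorem}
\begin{proof}
Take the arm $0$ and $k-1$ points of $-\Delta^d$ that span $\R^d$, and let $r=\mathbf 1$. Every nonzero arm has reward $-1$, so $R=\E\int_0^Tz\,\dd t$ with $z=1-p_0$. Let $x=\sum_ap_aa$. Then $\Sigma=Q^{-1}-\mathbf 1\mathbf 1^\t$, $Q\mathbf 1=-x$, and $\mathbf 1^\t x=-z$, which give
\[
\tr(\Sigma Q)=d-z,\qquad x^\t\Sigma x=z-z^2 .
\]
Apply Ito's lemma to $H=\sum_ae^{\beta a^\t s}=1/p_0$:
\begin{align*}
\dd H/H&=\big(-\beta z+\tfrac12\beta^2(d-z)\big)\dd t+\dd M,\\
\dd\ln H&=\big(-\beta z+\tfrac12\beta^2(d-2z+z^2)\big)\dd t+\dd M,
\end{align*}
where $M$ is a martingale with $\dd\langle M\rangle=\beta^2(z-z^2)\dd t$.

The solution does not explode. Indeed, $\ln H$ stays bounded up to any finite explosion time. Each continuous local martingale $a^\t(s-tr)$ is then bounded above and hence converges, and the arms span $\R^d$.

Taking expectations in the second equation and using $H(0)=k$ gives
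\[
(1+\beta)R\ge\beta^{-1}\ln k+\tfrac12\beta dT-\beta^{-1}\E\ln H(T).
\]
Let $\lambda=\sqrt{T/(2d\ln k)}\ge1$, so that $\beta d=1/\lambda$ and $\beta T/2=\lambda\ln k$. Since $Hz=H-1$ and $\beta d\le1$, the nonnegative process $H-1$ has drift at most $-\frac12\beta(H-1)+\frac12\beta^2d$. By localization and Fatou's lemma, $\E[H(T)-1]\le ke^{-\beta T/2}+\beta d$. As $k\ge e$,
\[
\beta^{-1}\E\ln H(T)\le d\lambda k^{1-\lambda}+d\le2d .
\]
Therefore $(1+\beta)R\ge\sqrt{2Td\ln k}-2d$. The claim follows because $\beta\sqrt{2Td\ln k}=2\ln k$.
\end{proof}

\section{Discussions}\label{sec:disc}

The factor $\ln k$ in \cite{ying} comes from the algorithm rather than from the continuous-time problem. The diffusion keeps the noise of the discrete-time estimator, whereas a learner in continuous time can cancel most of that noise by comparing well-chosen arms across a switch. The $\ell_1$ normalization is what makes such comparisons available, since it lets us sample coordinates from an arm.

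Several questions remain. We do not know whether the factor $\ln\ln d$ in Theorem \ref{thm:budget} is necessary, nor the correct power of $\ln d$ in Theorem \ref{thm:rate}. We have not optimized the condition $T\ge d^8$. Finally, our algorithms are not computationally efficient, and it would be useful to have efficient versions for structured arm sets such as paths and matchings.

\end{document}
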